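# Training Tensor Attention Beyond the Bounded-Entry Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor attention scores every triple of tokens, so computing its gradient directly takes cubic time in the sequence length $n$. Cao, Liang, Shi and Song approximate this gradient to error $1/\mathrm{poly}(n)$ in time $n^{1+o(1)}$, provided the dimension is $d=O(\log n)$ and the entry bound $B$ satisfies $B^3=o(\log n)$. We obtain the same time and accuracy under the weaker condition $B^3=o(n^{1/d}\log n)$, which allows polynomially large entries in every fixed dimension. We then give a truly subcubic algorithm on the whole range $B^3\le n^{O(1/d)}\log n$. This range contains the critical scale $d=\Theta(\log n)$, $B=\Theta(\sqrt[3]{\log n})$ with arbitrary constants. The same method makes matrix attention truly subquadratic on the corresponding range. Both algorithms are unconditional. Finally, we show that any running-time exponent achieved beyond this range transfers to 3-Orthogonal Vectors in every logarithmic dimension.

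## 1 Introduction

The attention layers of large language models compare tokens in pairs. Some simple tasks on triples of tokens are out of reach for a small layer of this kind [SHT23]. *Tensor attention* [SHT23, AS24a] addresses this by scoring each query against each pair of keys. The price is an array of $n^3$ scores, which appears in both the forward and the backward pass.

The known almost linear algorithms replace the exponential by one low-degree polynomial. This was done for matrix attention in [AS23], for its gradient in [AS24b], for tensor attention in [AS24a], and for its gradient in [CLSS24]. The tensor results assume $d=O(\log n)$ and $B^3=o(\log n)$. Once $d$ and $B^3$ are large constant multiples of $\log n$, the expansion has so many terms that it is slower than direct evaluation.

A second line of work allows large entries by using range searching [GHS+25, HC26]. Its savings vanish as $d$ grows. On tensor attention it also needs $n^2$ time just to list the pairs of keys.

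**Table 1.** Tensor attention with error $1/\mathrm{poly}(n)$.

| Reference | Pass | Dimension | Entries | Time |
|---|---|---|---|---|
| [AS24a] | forward | $O(\log n)$ | $B^3=o(\log n)$ | $n^{1+o(1)}$ |
| [CLSS24] | backward | $O(\log n)$ | $B^3=o(\log n)$ | $n^{1+o(1)}$ |
| [HC26], run on $n^2$ keys | forward | fixed | $\mathrm{poly}(n)$ | $\tilde O(n^2+n^{3-3/(\lfloor d/2\rfloor+1)})$ |
| **Theorem 4.1** | both | $O(\log n)$ | $B^3=o(n^{1/d}\log n)$ | $n^{1+o(1)}$ |
| **Theorem 4.2** | both | $O(\log n)$ | $B^3\le n^{O(1/d)}\log n$ | $n^{3-\Omega(1)}$ |

The existing lower bounds do not settle what happens at the threshold. In [AS24a] the constants in $d$ and $B$ depend on the saving that is excluded, and [CLSS24] takes $B^3=\omega(\log n)$. Both also assume the Strong Exponential Time Hypothesis (SETH), whose refutation was announced in October 2026 [Ope26]. This leaves the question:

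> *For a given dimension, how large can the entries be before fast tensor attention training breaks down?*

We show that the relevant scale for $B^3$ is $n^{\Theta(1/d)}\log n$. **We make three contributions.**

- We compute the gradient in almost linear time whenever $B^3=o(n^{1/d}\log n)$ (Theorem 4.1). This contains the main theorem of [CLSS24], and it is strictly stronger for every $d=o(\log n)$.
- We compute it in truly subcubic time whenever $B^3\le n^{O(1/d)}\log n$ (Theorem 4.2). At $d=\Theta(\log n)$ this covers every $B=O(\sqrt[3]{\log n})$. To our knowledge, even the matrix version (Corollary 4.3) is new.
- We reduce 3-Orthogonal Vectors to the gradient problem beyond this range, with no loss in the exponent (Theorem 5.2).

**Roadmap.** Section 2 defines the problem, and Section 3 expresses the gradient through exponential sums. Section 4 presents the two algorithms. Section 5 presents the reduction, and Section 6 concludes. Complete proofs are in the appendix.

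## 2 Preliminary

**Basic notations.** Logarithms are natural unless a base is shown, and $\tilde O$ hides powers of $\log n$. We write $\circ$ for the entrywise product, $\|\cdot\|_\infty$ for the largest absolute entry, and $A_{*,b}$ for column $b$ of $A$. Throughout, $n$ is sufficiently large.

**Model.** As in [CLSS24], input entries have $O(\log n)$ bits. We read them as fixed-point binary numbers, so we may take $B$ to be an integer with $1\le B\le\mathrm{poly}(n)$. Running times include the cost of arithmetic on long numbers.

**Definition 2.1** (Tensor attention loss, [CLSS24]). Let $A_1,\dots,A_5,E\in\mathbb R^{n\times d}$ and $Y_1,Y_2\in\mathbb R^{d\times d}$. Put $V_1=A_4Y_1$ and $V_2=A_5Y_2$. For $X\in\mathbb R^{d\times d^2}$ define

$$h_{ijk}=\frac1d\sum_{a,b,c}X_{a,(b,c)}(A_1)_{ia}(A_2)_{jb}(A_3)_{kc},\qquad S_{ijk}=\frac{e^{h_{ijk}}}{\sum_{j',k'}e^{h_{ij'k'}}},$$

$$\mathsf{Loss}(X)=\frac12\sum_{i,\ell}\Big(\sum_{j,k}S_{ijk}(V_1)_{j\ell}(V_2)_{k\ell}-E_{i\ell}\Big)^2 .$$

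**Definition 2.2** ($\mathsf{ATAttLGC}(n,d,B,\epsilon)$, [CLSS24]). We are also given $X_1,X_2,X_3\in\mathbb R^{d\times d}$. Put $Q=A_1X_1$, $K_1=A_2X_2$ and $K_2=A_3X_3$. The entries of $Q,K_1,K_2,V_1,V_2$ are at most $B$ in absolute value. The task is to approximate $\mathrm d\mathsf{Loss}/\mathrm dX$ to entrywise error $\epsilon$ at the point $X_{a,(b,c)}=\sum_t(X_1)_{at}(X_2)_{bt}(X_3)_{ct}$.

At this point the scores are $h_{ijk}=\frac1d\sum_tQ_{it}(K_1)_{jt}(K_2)_{kt}$. They are bounded by $L:=B^3$.

**Definition 2.3** (Exponential sums, $\mathsf{Sum}(n,d,B,\epsilon_0)$). For $u,w\in\mathbb R^n$ let $Z_i[u,w]=\sum_{j,k}e^{h_{ijk}}u_jw_k$, and let $Z_i=Z_i[\mathbf 1,\mathbf 1]$. Given $Q,K_1,K_2$ and $u,w\in[-1,1]^n$, the task is to output, for every $i$, a floating-point number within $\epsilon_0Z_i$ of $Z_i[u,w]$.

## 3 Tensor Attention Gradient from Exponential Sums

The algorithm of [CLSS24] carries a low-rank factorization through the gradient formula. Our algorithms do not produce such a factorization, so we write the gradient in a form that needs only sums. Both lemmas are proved in Appendix C.

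**Lemma 3.1** (Closed form). Let $M_i[u,w]=Z_i[u,w]/Z_i$ and $O_{i\ell}=M_i[(V_1)_{*,\ell},(V_2)_{*,\ell}]$. With $u=(A_2)_{*,b}$ and $w=(A_3)_{*,c}$,

$$\frac{\partial\,\mathsf{Loss}}{\partial X_{a,(b,c)}}=\frac1d\sum_{i,\ell}(A_1)_{ia}(O_{i\ell}-E_{i\ell})\Big(M_i[u\circ(V_1)_{*,\ell},\,w\circ(V_2)_{*,\ell}]-M_i[u,w]\,O_{i\ell}\Big).$$

**Lemma 3.2.** Let $d=O(\log n)$ and $\epsilon=1/\mathrm{poly}(n)$. The gradient and the forward output $O$ can be computed to error $\epsilon$ with $O(d^3)$ calls to $\mathsf{Sum}(n,d,B,\epsilon/\mathrm{poly}(n))$ and $\tilde O(n)$ further time.

## 4 Fast Gradient Computation with Large Entries

Section 4.1 states the results. Section 4.2 gives the geometric tool behind the second one.

### 4.1 Main Results

**Theorem 4.1** (Almost linear time). Let $\kappa\ge1$ be a constant. Let $d=O(\log n)$, $B^3=o(n^{\kappa/d}\log n)$ and $\epsilon=1/\mathrm{poly}(n)$. Then $\mathsf{ATAttLGC}(n,d,B,\epsilon)$ can be solved deterministically in time $n^{\kappa+o(1)}$. In particular, the time is $n^{1+o(1)}$ when

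$$B=o\big(n^{1/(3d)}\sqrt[3]{\log n}\big).$$

For example, almost linear time holds for $B=n^{1/(3d)}$ when $d$ is fixed, and for $B=e^{\sqrt{\log n}/3}$ when $d\le\sqrt{\log n}$. A single Taylor expansion needs degree at least of order $B^3$, so it has $n^{o(1)}$ terms only when $B^3\le n^{o(1/d)}\log n$.

*Proof sketch.* We construct scores $\hat h$ within $o(\log n)$ of $h$ whose exponentials can be summed by a convolution and a fast transform. Only the remainder $h-\hat h$ is expanded as a polynomial. Algorithm 1 lists the steps, and Appendix D has the proof. ∎

> **Algorithm 1** (Exponential sums with large entries)
>
> 1. Put $G=\lceil n^{\kappa/d}\rceil$. Round each normalized key coordinate to a signed power of $e^{-1/G}$, so that multiplying keys means adding exponents.
> 2. Write the queries and the rounded key products in binary. Define $\hat h$ by dropping the low-order products of digits.
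> 3. Expand a Taylor polynomial of $e^{h-\hat h}$ into $n^{o(1)}$ monomials.
> 4. For each monomial, convolve the two weighted key histograms and apply the transform of Lemma D.2.
> 5. For each query, add up the contributions of all monomials.

**Theorem 4.2** (Truly subcubic time). Let $c,\kappa\ge1$ be constants. Let $d\le c\log n$, $B^3\le n^{\kappa/d}\log n$ and $\epsilon=1/\mathrm{poly}(n)$. There is a constant $\delta>0$ such that $\mathsf{ATAttLGC}(n,d,B,\epsilon)$ can be solved in time $O(n^{3-\delta})$ with probability at least $1-1/n$. The constant depends only on $c$, $\kappa$, and the constants in the accuracy and the bit length. Moreover:

- If $d=o(\log n)$, one can take $\delta=\delta_0/\kappa$ for an absolute constant $\delta_0>0$.
- If $d=\Theta(\log n)$, there is a deterministic algorithm with such a running time.

*Proof sketch.* We keep the keys in pieces. Given a query, a piece quickly accounts for all its keys outside an exceptional set. The exceptional set is always geometrically much smaller than the piece, in volume or in radius. If it has few keys, we sum them directly. If it has many, we make it a new piece. A piece can shrink only a constant number of times, so few pieces are ever created. Appendix E has the proof. ∎

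**Corollary 4.3** (Matrix attention). Let $d=O(\log n)$, and let $Q,K,V\in\mathbb R^{n\times d}$ satisfy $\|Q\|_\infty,\|K\|_\infty\le B$ with $B^2\le n^{O(1/d)}\log n$. Then $\mathsf{Softmax}(QK^\top/d)V$ can be computed to any fixed inverse polynomial error in randomized time $n^{2-\Omega(1)}$.

### 4.2 Convex Geometry Techniques

Let $\mathcal K\subset\mathbb R^d$ be a convex body and let $q$ be a query. Define the *slack*, the *cap* of width $t>0$, and the centered *Macbeath region* at $z\in\mathcal K$ by

$$s(x)=\max_{y\in\mathcal K}\langle q,y\rangle-\langle q,x\rangle,\qquad \mathcal C_t=\{x\in\mathcal K:s(x)\le t\},\qquad \mathcal M_z=(\mathcal K-z)\cap(z-\mathcal K).$$

The following facts are classical. We prove them in Appendix C because we need their dependence on $d$ to be only $2^{O(d)}$.

**Lemma 4.4.**

- **Part 1.** $|\langle q,u\rangle|\le s(z)$ for every $u\in\mathcal M_z$.
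- **Part 2.** If no two of the points $p_1,\dots,p_H\in\mathcal K$ differ by an element of $\frac12\mathcal M_z$, then $H\cdot\mathrm{vol}(\mathcal M_z)\le5^d\,\mathrm{vol}(\mathcal K)$.
- **Part 3.** $\mathrm{vol}(\mathcal C_{\lambda t})\le\lambda^d\,\mathrm{vol}(\mathcal C_t)$ for every $\lambda\ge1$.
- **Part 4.** At least a $2^{-d-1}$ fraction of the points $z\in\mathcal C_t$ satisfy $\mathrm{vol}(\mathcal M_z)\ge2^{-d-1}\mathrm{vol}(\mathcal C_t)$.

To see how we use this, take the cap that holds a prescribed small fraction of the volume. If it is thin, a random point of it yields a few clusters on which the score varies little, and local expansions apply. If it is thick, all keys that matter to the softmax lie in a set of small volume.

## 5 Hardness Beyond Our Range

Section 5.1 recalls the source problem, and Section 5.2 states the reduction.

### 5.1 Orthogonal Vectors

**Definition 5.1** ($3\mathsf{OV}$). Given three lists of $n$ vectors in $\{0,1\}^D$, decide whether there are $x,y,z$, one from each list, with $\sum_tx_ty_tz_t=0$.

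Cubic hardness of this problem used to be derived from SETH. In view of [Ope26], we state an unconditional reduction and make no claim that $3\mathsf{OV}$ is hard.

### 5.2 Main Result for the Reduction

**Theorem 5.2.** There is an absolute constant $a_0$ with the following property. Let $d=O(\log n)$ and $B\le\mathrm{poly}(n)$ be functions computable in time $n^{o(1)}$, and let $\theta\ge1$. Assume one of the following.

- **Case 1.** $B^3\ge n^{\kappa(n)/d}\log n$ with $\kappa(n)\to\infty$, and $\mathsf{ATAttLGC}(n,d,B,n^{-a_0})$ is solvable in time $n^{\theta+o(1)}$.
- **Case 2.** $d=\Theta(\log n)$, $B=\Omega(\sqrt[3]{\log n})$, and $\mathsf{ATAttLGC}(n,d,B,n^{-a})$ is solvable in time $n^{\theta+o(1)}$ for every constant $a$.

Then for all constants $C,\xi>0$, $3\mathsf{OV}$ in dimension $C\log n$ is solvable in time $O(n^{\theta+\xi})$. Algorithms may be randomized.

The proof is in Appendix F. By Case 1, extending Theorem 4.2 to any $\kappa\to\infty$ would give $3\mathsf{OV}$ a subcubic exponent independent of $C$. By Case 2, replacing the little-$o$ of Theorem 4.1 at $d=\Theta(\log n)$ by any positive constant, however small, would give $3\mathsf{OV}$ the exponent $1$.

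## 6 Discussion and Conclusion

We enlarged the almost linear range for the tensor attention gradient by a factor $n^{1/d}$ in $B^3$, and gave a truly subcubic algorithm up to $n^{O(1/d)}\log n$. Past that point the problem is at least as hard as $3\mathsf{OV}$.

At $d=\Theta(\log n)$ our almost linear range equals that of [CLSS24], and the improvement there is Theorem 4.2. The saving $\delta$ in that theorem is small and is not meant to be practical. For fixed $d$ and very large entries, [HC26] together with Lemma 3.2 is faster. We do not know the largest $\kappa$ that permits almost linear time.

# Appendix

**Roadmap.** Appendix A separates our ideas from borrowed ones, and Appendix B covers further related work. Appendix C proves the basic tools. Appendices D, E and F prove Theorems 4.1, 4.2 and 5.2. Auxiliary symbols are local to each appendix.

## A Further Discussion

**Gradient.** Lemma 3.1 rearranges the closed form of [CLSS24]. For matrix attention, a reduction from the gradient to forward computations appears in [GHS+25].

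**Almost linear algorithm.** Dropping low-order digit products is the idea of the approximate Fourier transform [Cop94]. Correcting a fast transform by a Taylor series is standard for nonuniform Fourier transforms [AD96]. We combine these with a convolution over logarithmically rounded keys. This avoids listing the $n^2$ key pairs and keeps the error relative to each row's own normalizer.

**Subcubic algorithm.** Local expansions go back to [GS91], and [GHS+25] combines them with discarding keys of low score. Macbeath regions have long been used for cap coverings and polytope queries [BL88, BCP93, AFM17]. Shrinking the enclosing ball of a dense cap comes from data-dependent hashing [AR15]. Correcting a polynomial on a sparse set is in the spirit of [AW17]. Our contribution is the query-driven splitting scheme and its two potentials. They make the saving depend on $\kappa$ where range searching makes it depend on $d$.

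**Reduction.** The dimension reduction follows [Wil18, Che20], and the use of number fields in it is due to [SXY26]. We prove the trilinear version that we need. Dummy keys appear in [AS23], and interpolation over scalings of a kernel appears in [ACSS20].

## B Related Work

**Fast attention.** Schröder and Mackey [SM26] give an almost linear low-rank method for matrix attention with small norms. Chakrabarti, Pitassi and Alman [CPA26] study a family of higher-order mechanisms that includes tensor attention.

**Hardness at the critical scale.** Haverbeck et al. [HAP+26] extend the SETH-based bound of [AS23] to constant error. Their constants in $d$ and $B$ also depend on the excluded saving, so their statement is compatible with Corollary 4.3.

## C Background

### C.1 Polynomials and arithmetic

Fix $\epsilon_0=n^{-a}$ for a constant $a$. Let $T_g(x)=\sum_{r<g}x^r/r!$, and let $g(R)$ be the least $g\ge1$ with $e^R(eR/g)^g\le\epsilon_0/2$. The Lagrange remainder gives

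$$|T_{g(R)}(x)-e^x|\le\tfrac12\epsilon_0e^x\qquad\text{for }|x|\le R.\tag{1}$$

Applied to a sum of $p$ terms, $T_{g(R)}$ expands into at most $\mathrm{mon}(p,R):=\binom{p+g(R)}{p}$ monomials.

**Fact C.1.** For all constants $C,\xi>0$ there is $\eta>0$ with the following property. If $p,R\le C\log n$, then $g(R)=O(\log n)$. If also $\min(p,R)\le\eta\log n$, then $\mathrm{mon}(p,R)\le n^\xi$.

*Proof.* Every $g\ge\max(e^2R,\,R+\log(2/\epsilon_0))$ satisfies the defining inequality. This gives the first claim.

If $R\le\eta\log n$ and $g=\lceil\beta\log n\rceil$ with $\beta>e\eta$, then $e^R(eR/g)^g\le n^{\eta-\beta\log(\beta/(e\eta))}$. For any fixed $\beta>0$, this is below $\epsilon_0/2$ once $\eta$ is small. So under either smallness hypothesis, a small $\eta$ makes $t=\min(p,g(R))$ at most $\lceil\beta\log n\rceil$. Then
$$\mathrm{mon}(p,R)\le\big(e(p+g(R))/t\big)^t\le n^{O(\beta\log(1/\beta))}.$$
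Choose $\beta$ small. ∎

Exponentials, and all quantities computed from them, are stored in floating point with an $O(\log n)$-bit exponent and a $\lceil\log^3n\rceil$-bit mantissa. Each operation, including $\exp$, takes $\tilde O(1)$ time and has relative error $O(2^{-\log^3n})$. Moments and polynomial values are exact rationals with $\tilde O(1)$ bits.

### C.2 The gradient

*Proof of Lemma 3.1.* Differentiating the softmax gives
$$\frac{\partial S_{ijk}}{\partial X_{a,(b,c)}}=\frac1d(A_1)_{ia}\,S_{ijk}\,(u_jw_k-M_i[u,w]).$$
Multiply by $(O_{i\ell}-E_{i\ell})(V_1)_{j\ell}(V_2)_{k\ell}$ and sum over $i,j,k,\ell$. ∎

*Proof of Lemma 3.2.* Lemma 3.1 involves $O(d^3)$ pairs of weight vectors, all with polynomially bounded entries. Scale them into $[-1,1]^n$ by a power of two. For scaled weights $|M_i|\le1$, so dividing the estimate of $Z_i[u,w]$ by that of $Z_i$ gives $M_i[u,w]$ to error $O(\epsilon_0)$. Each gradient entry is a sum of $O(nd)$ products of at most four polynomially bounded factors. Its error is therefore at most $\epsilon_0\,\mathrm{poly}(n)$. ∎

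### C.3 Convex geometry

*Proof of Lemma 4.4.*

**Part 1.** Both $z+u$ and $z-u$ lie in $\mathcal K$, so both have nonnegative slack.

**Part 2.** The set $\mathcal M_z$ is convex and symmetric, so the sets $p_r+\frac14\mathcal M_z$ are disjoint. They lie in $\mathcal K+\frac14(\mathcal K-z)$, whose volume is $(5/4)^d\,\mathrm{vol}(\mathcal K)$.

**Part 3.** Contraction by $1/\lambda$ toward a point of slack zero maps $\mathcal C_{\lambda t}$ into $\mathcal C_t$.

**Part 4.** This is the averaging argument of [Ste56]. Write $\mathcal C=\mathcal C_t$ and $f(z)=\mathrm{vol}(\mathcal C\cap(2z-\mathcal C))/\mathrm{vol}(\mathcal C)$. The substitution $(x,z)\mapsto(x,2z-x)$ shows that $f$ has mean $2^{-d}$ on $\mathcal C$. Since $f\le1$, we have $f\ge2^{-d-1}$ on at least a $2^{-d-1}$ fraction of $\mathcal C$. Finally, $\mathcal C\cap(2z-\mathcal C)\subseteq z+\mathcal M_z$. ∎

## D Gradient Computation in Almost Linear Time

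Sections D.1 and D.2 construct the rounded scores and their transform. Section D.3 corrects the rounding.

By Lemma 3.2 it suffices to solve $\mathsf{Sum}$. Let $x_i,y_j,z_k\in[-1,1]^d$ be the rows of $Q/B$, $K_1/B$ and $K_2/B$, so that $h_{ijk}=\frac Ld\sum_tx_{it}y_{jt}z_{kt}$. Put $G=\lceil n^{\kappa/d}\rceil$ and $\zeta=L/(G\log n)$. By hypothesis $\zeta\to0$.

If $G\le\zeta^{-1/2}$, then $L\le\sqrt\zeta\log n=o(\log n)$, which is the range of [CLSS24]. Here $T_{g(L)}(h_{ijk})$ has $n^{o(1)}$ monomials by Fact C.1. For each of them, the sum over $(j,k)$ factors into two sums of length $n$. By (1), this solves the problem in time $n^{1+o(1)}$.

Assume from now on that $G>\zeta^{-1/2}$, so $G\to\infty$. Then for every constant $C$,

$$(CG\log G)^d=n^{\kappa+o(1)}.\tag{2}$$

### D.1 Rounded scores

Let $N=\lceil G\log G\rceil$. Consecutive numbers $e^{-\tau/G}$ with $0\le\tau\le N$ differ by at most $1/G$, and the last is at most $1/G$. So for $y\in[-1,1]$ we can find in $\tilde O(1)$ time a *code* $(\sigma,\tau)\in\{0,1\}\times\{0,\dots,N\}$ with $|y-(-1)^\sigma e^{-\tau/G}|\le2/G$. Encode vectors coordinatewise, and put

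$$\lambda_{jk}=\mathrm{code}(y_j)+\mathrm{code}(z_k)\in\Lambda:=\big(\{0,1,2\}\times\{0,\dots,2N\}\big)^d.$$

For $\lambda=(\sigma_t,\tau_t)_t\in\Lambda$, let $p_t(\lambda)\in[-1,1]$ be an $O(\log n)$-bit number within $1/G$ of $(-1)^{\sigma_t}e^{-\tau_t/G}$. Then

$$|y_{jt}z_{kt}-p_t(\lambda_{jk})|\le5/G.\tag{3}$$

Every $x\in[-1,1]$ has a greedy expansion $\sum_{r\ge1}x^{(r)}2^{-r}$ with digits $\pm1$. Let $s=\lceil\log_2(G\log_2G)\rceil$. Let $\xi_i$ and $\pi(\lambda)$ in $\{\pm1\}^{d\times s}$ hold the first $s$ digits of the coordinates of $x_i$ and $p(\lambda)$. Define

$$\Phi(\xi,\pi)=\frac Ld\sum_{t=1}^d\ \sum_{r+r'\le s+1}\xi_{tr}\pi_{tr'}2^{-r-r'},\qquad \hat h_{ijk}=\Phi(\xi_i,\pi(\lambda_{jk})).$$

By (2), both $|\Lambda|$ and $2^{ds}$ are $n^{\kappa+o(1)}$. In particular, $ds=O(\log n)$.

**Lemma D.1.** $|h_{ijk}-\hat h_{ijk}|\le R:=L\big(5/G+(s+2)2^{-s-1}\big)$, and $R=o(\log n)$.

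*Proof.* In each coordinate, the dropped digit products total at most $\sum_{r\ge s+2}(r-1)2^{-r}=(s+2)2^{-s-1}=O(1/G)$. Add (3) and sum over the coordinates. Finally, $R=O(L/G)=O(\zeta\log n)$. ∎

### D.2 Fast transform: key step

For $f:\{\pm1\}^{d\times s}\to\mathbb R$, define $(\mathcal Ef)(\xi)=\sum_\pi e^{\Phi(\xi,\pi)}f(\pi)$.

**Lemma D.2.** All values of $\mathcal Ef$ can be computed in time $\tilde O(2^{ds})$. The error at $\xi$ is at most $O(ds)\,2^{-\log^3n}\,(\mathcal E|f|)(\xi)$.

*Proof.* Group the terms of $\Phi$ by the digit of $\pi$:

$$\Phi(\xi,\pi)=\sum_{t=1}^d\sum_{r=1}^s\phi_{tr}(\xi)\,\pi_{t,s+1-r},\qquad \phi_{tr}(\xi)=\frac Ld\,2^{-(s+1-r)}\sum_{r'\le r}\xi_{tr'}2^{-r'}.\tag{4}$$

The coefficient $\phi_{tr}$ depends only on $\xi_{t1},\dots,\xi_{tr}$.

Start with the table of $f$, and process the pairs $(t,r)$ in lexicographic order. Step $(t,r)$ replaces the index $\pi_{t,s+1-r}$ by the index $\xi_{tr}$, using the rule

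$$\mathrm{new}=e^{\phi_{tr}(\xi)}\,\mathrm{old}\big|_{\pi_{t,s+1-r}=1}+e^{-\phi_{tr}(\xi)}\,\mathrm{old}\big|_{\pi_{t,s+1-r}=-1}.$$

This is well defined, because $\xi_{t1},\dots,\xi_{tr}$ are all indices of the new table. Each table has $2^{ds}$ entries.

Each input $\pi$ reaches each output $\xi$ along exactly one path, and by (4) that path has weight $e^{\Phi(\xi,\pi)}$. Rounding multiplies the contribution of each path by $1\pm O(ds)2^{-\log^3n}$. ∎

### D.3 Putting the steps together

*Proof of Theorem 4.1.* By (4), the remainder is a sum of $d+ds=O(\log n)$ terms:

$$h_{ijk}-\hat h_{ijk}=\sum_t\frac{Lx_{it}}d\,y_{jt}z_{kt}-\sum_{t,r}\phi_{tr}(\xi_i)\,\pi(\lambda_{jk})_{t,s+1-r}.$$

Let $g=g(R)$. By Lemma D.1 and Fact C.1, the multinomial expansion

$$T_g(h_{ijk}-\hat h_{ijk})=\sum_\nu\alpha_\nu(i)\,\beta_\nu(j)\,\gamma_\nu(k)\,\chi_\nu(\pi(\lambda_{jk}))$$

has $n^{o(1)}$ terms. Here $|\alpha_\nu|\le L^g=2^{O(\log^2n)}$, and the other three factors have absolute value at most $1$.

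For each $\nu$, define two histograms on codes and one table:

$$U_\nu(\lambda)=\sum_{j:\,\mathrm{code}(y_j)=\lambda}\beta_\nu(j)u_j,\qquad W_\nu(\lambda)=\sum_{k:\,\mathrm{code}(z_k)=\lambda}\gamma_\nu(k)w_k,$$

$$f_\nu(\pi)=\chi_\nu(\pi)\sum_{\lambda:\,\pi(\lambda)=\pi}(U_\nu*W_\nu)(\lambda).$$

Collecting the pairs $(j,k)$ by the value of $\lambda_{jk}$ gives

$$\sum_{j,k}e^{\hat h_{ijk}}\,T_g(h_{ijk}-\hat h_{ijk})\,u_jw_k=\sum_\nu\alpha_\nu(i)\,(\mathcal Ef_\nu)(\xi_i).\tag{5}$$

The algorithm outputs the right side of (5).

*Time.* Number the elements of $\Lambda$ in mixed radix. Adding two codes causes no carries, so $U_\nu*W_\nu$ is a one-dimensional convolution of length $|\Lambda|$. After clearing denominators, fast integer multiplication computes it exactly in time $\tilde O(|\Lambda|)$. Each $\nu$ thus costs $\tilde O(n+|\Lambda|+2^{ds})$, and the total is $n^{\kappa+o(1)}$.

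*Error.* By (1), the left side of (5) is within $\epsilon_0Z_i/2$ of $Z_i[u,w]$. Also,
$$(\mathcal E|f_\nu|)(\xi_i)\le\sum_{j,k}e^{\hat h_{ijk}}\le e^RZ_i.$$
By Lemma D.2, all floating-point errors together are at most $2^{O(\log^2n)-\log^3n}Z_i\le\epsilon_0Z_i/2$. ∎

## E Gradient Computation in Truly Subcubic Time

Section E.1 reduces the problem to a local data structure. Sections E.2 and E.3 build that structure in two ranges of dimension, and Section E.4 finishes the proof.

We work with a group $P_0$ of at most $m=\lceil n^\alpha\rceil$ keys $x\in[-1,1]^d$, with weights $v_x\in[-1,1]$. Equal points count as different keys. There are $n$ queries, fixed in advance, with $\|q\|_\infty\le L/d$ and $1\le L\le n^{\kappa/d}\log n$. For $P\subseteq P_0$ put

$$F_q(P)=\sum_{x\in P}v_xe^{\langle q,x\rangle},\qquad Z_q(P)=\sum_{x\in P}e^{\langle q,x\rangle}.$$

Both structures below are built in time $\tilde O(m^{C_0})$, where $C_0\ge2$ is an absolute constant that does not depend on $\alpha$. We set $\alpha=1/(2C_0)$.

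### E.1 Splitting on demand

**Definition E.1** (Splitter). Let $J$ and $W$ be integer constants. A *splitter of depth $J$* consists of a potential and a procedure. The potential $\psi$ maps nonempty subsets of $P_0$ to $[0,J]$ and is monotone under inclusion. Given a nonempty $P\subseteq P_0$, the procedure builds a structure in time $\tilde O(m^{C_0})$. On each query $q$, the structure returns disjoint sets $X_1,\dots,X_W\subseteq P$ and a number, such that:

1. the number is within $\epsilon_0Z_q(P)$ of $F_q(P\setminus\bigcup_rX_r)$;
2. every nonempty $X_r$ satisfies $\psi(X_r)\le\psi(P)-1$;
3. the time is $\tilde O(m^{1/2}+\sum_r|X_r|)$.

A randomized build must meet these conditions for all $n$ queries with probability at least $1-n^{-4}$. The potential is used only in the analysis.

**Lemma E.2.** Given a splitter of depth $J$, we can estimate $F_q(P_0)$ to error $2\epsilon_0Z_q(P_0)$ for all queries in time

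$$\tilde O\big(m^{C_0+1}+n\,m^{1-1/(4J+4)}\big),$$

provided that no build fails. At most $O(m^{1/4})$ builds are made up to the first failure, if there is one.

*Proof.* Put $\Gamma=m^{1/(4J+4)}$. We maintain a partition of $P_0$ into pieces, each with a level and a structure. Initially $P_0$ is one piece of level $0$.

To answer $q$, call the structure of every piece, evaluate each $F_q(X_r)$ directly, and add all results. The errors of the structures sum to at most $\epsilon_0Z_q(P_0)$, and rounding adds less than that.

After answering, examine each piece $P$ that was called, and let $j$ be its level. If it returned a set with $|X_r|>m/\Gamma^{j+1}$, choose one such set and make it a new piece of level $j+1$. The rest of $P$, if nonempty, stays at level $j$. Build fresh structures for both.

By monotonicity and condition 2, a piece of level $j$ has potential at most $J-j$. Hence no level exceeds $J$.

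A key enters each level at most once. Every piece created at level $j\ge1$ starts with more than $m/\Gamma^j$ keys. So at most $\Gamma^j$ pieces are ever created at level $j$. In total there are $O(\Gamma^J)=O(m^{1/4})$ pieces and splits.

The calls that cause a split, together with all builds, cost $\tilde O(m^{C_0+1})$. For one query, the remaining calls cost

$$\sum_{j=0}^J\Gamma^j\cdot\tilde O\big(m^{1/2}+Wm/\Gamma^{j+1}\big)=\tilde O(m^{3/4}+m/\Gamma)=\tilde O(m/\Gamma).\qquad∎$$

### E.2 A volume splitter: key step

We use the following standard result.

**Fact E.3** ([DFK91, KLS97]). Let a convex body in $\mathbb R^d$ be given by a membership oracle, an inner ball of radius $r$ and an outer ball of radius $R$. One can generate a point of the body whose law is within total variation $\xi$ of uniform, to $b$ bits, in time $\mathrm{poly}(d,b,\log(R/r),1/\xi)$.

**Lemma E.4.** There is $\eta>0$, depending only on the exponent of $\epsilon_0$, such that for $d\le\eta\log n$ there is a splitter with $W=1$ and depth $\lceil10(1+\kappa/\alpha)\rceil$.

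*Proof.* Let $R=\lceil\log(n/\epsilon_0)\rceil$ and $g=g(R)$. By Fact C.1, choose $\eta$ so that

$$20^d\le m^{1/10}\qquad\text{and}\qquad\mathrm{mon}(d,R)\le m^{1/10}.$$

*Potential.* Let $\rho$ be the power of two with $\frac12n^{-\kappa/d}<\rho\le n^{-\kappa/d}$. Then $\rho\|q\|_1\le\log n\le R$ for every query. Define

$$\mathcal K(P)=\mathrm{conv}(P)+[-\rho,\rho]^d\subseteq[-2,2]^d,\qquad \psi(P)=10\log_m\frac{\mathrm{vol}(\mathcal K(P))}{(2\rho)^d}.$$

The ratio lies between $1$ and $4^dn^\kappa\le m^{1+\kappa/\alpha}$, which gives the stated depth.

*Build.* Write $\mathcal K=\mathcal K(P)$. Membership in $\mathcal K$ is a linear program, and $\mathcal K$ contains the cube of radius $\rho$ around any key $x_0\in P$. Draw $\lceil m^{1/2}\rceil$ independent samples $z'$ using Fact E.3 with $\xi=1/m$.

To work with finitely many bits, put $\tau=1/(4L)$ and replace $z'$ by an $O(\log n)$-bit point $z$ within $\tau\rho$ of $(1-\tau)z'+\tau x_0$ in each coordinate. Then $z\in(1-\tau)z'+\tau\mathcal K$. Slacks on $\mathcal K$ are at most $4L$, so for every query

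$$s(z)\le s(z')+1\qquad\text{and}\qquad\mathcal M_z\supseteq\tfrac12\mathcal M_{z'}.\tag{6}$$

For each $z$, cluster all of $P$ greedily. A key $x$ joins an existing center $p$ if $x-p\in\frac12\mathcal M_z$, and otherwise it becomes a new center. *Keep* $z$ if there are at most $2m^{3/10}$ clusters.

For each cluster of each kept point, store its keys and the moments $\sum_xv_x(x-p)^\nu$ for $|\nu|<g$. Also store $\sum_{x\in P}v_x$, which answers the query $q=0$. The build time is a fixed polynomial in $m$ and $\log n$.

*A useful point is kept.* Fix $q\ne0$, and choose $t$ with $\mathrm{vol}(\mathcal C_t)=m^{-1/5}\mathrm{vol}(\mathcal K)$. By Part 4 of Lemma 4.4, each sample satisfies

$$z'\in\mathcal C_t\qquad\text{and}\qquad\mathrm{vol}(\mathcal M_{z'})\ge2^{-d-1}m^{-1/5}\mathrm{vol}(\mathcal K)$$

with probability at least $2^{-d-1}m^{-1/5}-1/m\ge m^{-3/10}/4$.

By (6) and Part 2, the corresponding $z$ has at most $2\cdot20^dm^{1/5}\le2m^{3/10}$ clusters. So it is kept, and $s(z)\le t+1$. The probability that some query has no such point is at most $n\exp(-m^{1/5}/4)\le n^{-4}$.

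*Query.* Choose the kept $z$ with the largest $\langle q,z\rangle$, so that $s(z)\le t+1$. Let $\mu$ be the largest score $\langle q,p\rangle$ among its centers, and compute

$$\lambda=\mu+\rho\|q\|_1-\langle q,z\rangle.$$

By Part 1, the score of a key is within $s(z)/2$ of the score of its center. So the largest score on $P$ lies in $[\mu,\mu+s(z)/2]$. The largest score on $\mathcal K$ exceeds it by exactly $\rho\|q\|_1$. Hence $s(z)/2\le\lambda\le s(z)$, and

$$|\langle q,x-p\rangle|\le\lambda\quad\text{for every key }x\text{ with center }p.\tag{7}$$

**Case $\lambda\le R$.** Return $X_1=\emptyset$ and

$$\sum_pe^{\langle q,p\rangle}\sum_{x\text{ in the cluster of }p}v_x\,T_g(\langle q,x-p\rangle).$$

The stored moments give this number in time $\tilde O(m^{3/10}\cdot m^{1/10})$. It is accurate by (1) and (7).

**Case $\lambda>R$.** Let $X_1$ be the union of the clusters with $\langle q,p\rangle\ge\mu-2\lambda$, and return the number $0$. By (7), every other key has score below $\mu-\lambda$. Together those keys contribute at most $me^{\mu-R}\le\epsilon_0Z_q(P)$, since $\mu$ is the score of a key.

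It remains to check the potential. Every point of $\mathcal K(X_1)$ has score at least $\mu-3\lambda-\rho\|q\|_1$. Every point of $\mathcal K$ has score at most $\mu+\lambda+\rho\|q\|_1$. As $\rho\|q\|_1\le\lambda$, we get $\mathcal K(X_1)\subseteq\mathcal C_{6\lambda}$. From $2\le\lambda\le t+1$ we get $\lambda\le2t$. Part 3 now gives

$$\mathrm{vol}(\mathcal K(X_1))\le12^dm^{-1/5}\mathrm{vol}(\mathcal K)\le m^{-1/10}\mathrm{vol}(\mathcal K).$$

Thus $\psi(X_1)\le\psi(P)-1$. In both cases the query time is $\tilde O(m^{1/2}+|X_1|)$. ∎

### E.3 A radius splitter: key step

When $d>\eta\log n$, factors of $2^{O(d)}$ are too expensive. On the other hand, the scores are then only $O(\log n)$.

**Lemma E.5.** Let $\eta>0$ be any constant, and let $\eta\log n\le d\le c\log n$. Then there is a deterministic splitter of constant depth.

*Proof.* Since $n^{\kappa/d}\le e^{\kappa/\eta}$, we may enlarge $L$ to $\lceil e^{\kappa/\eta}\log n\rceil$. By Fact C.1, choose a rational constant $\gamma\in(0,1)$ with $\mathrm{mon}(d,3\gamma L)\le m^{1/2}$, and put $g=g(3\gamma L)$. Then choose an integer constant $b$ with $(2/\gamma+3)^{2d/b}\le m^{1/2}$. Divide the coordinates into $b$ blocks, each of size at most $2d/b$. Put

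$$\tau=\frac{\gamma L}{b},\qquad \Delta=\frac{\tau^2d}{2L^2}=\frac{\gamma^2d}{2b^2}.$$

*Potential.* Let $\mathrm{rad}(P)$ be the radius of the smallest Euclidean ball containing $P$. Set $\psi(P)=\mathrm{rad}(P)^2/\Delta$. Since $\mathrm{rad}(P)^2\le d$, the depth is at most $\lceil2b^2/\gamma^2\rceil$.

*Build.* The algorithm of [BC03] finds a $(1+\xi)$-approximate smallest enclosing ball in $O(|P|d/\xi^2)$ operations. With a small constant $\xi$, it gives a center $z$ with $\|x-z\|_2^2\le\mathrm{rad}(P)^2+\Delta$ for all $x\in P$. Store the moments $\sum_{x\in P}v_x(x-z)^\nu$ for $|\nu|<g$.

Let $\bar x$ be a nearest point of $\gamma\mathbb Z^d$ to $x$. For each block $I$, bucket the keys by $\bar x_I$. There are at most $m^{1/2}$ buckets per block.

*Query.* For each block $I$ and sign $\sigma$, scan the buckets to list

$$X_{I,\sigma}=\{x\in P:\ \sigma\langle q_I,\bar x_I-z_I\rangle>2\tau\}.$$

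Remove repetitions to make these $W=2b$ sets disjoint, and let $X$ be their union.

Rounding changes the score of one block by at most $(L/d)(2d/b)(\gamma/2)=\tau$. So every key outside $X$ satisfies $|\langle q,x-z\rangle|\le3b\tau=3\gamma L$. Return

$$e^{\langle q,z\rangle}\Big(\sum_{x\in P}v_xT_g(\langle q,x-z\rangle)-\sum_{x\in X}v_xT_g(\langle q,x-z\rangle)\Big).$$

The first sum comes from the moments, and the second is evaluated directly. Both are exact, so the keys of $X$ cancel and (1) gives condition 1. The time is $\tilde O(m^{1/2}+|X|)$.

For condition 2, let $u$ be $\sigma q_I$ padded with zeros, and put $\lambda=\tau d/L^2$. Then $\|u\|_2^2\le L^2/d$, and every $x\in X_{I,\sigma}$ has $\langle u,x-z\rangle>\tau$. Therefore

$$\|x-z-\lambda u\|_2^2\le\|x-z\|_2^2-2\lambda\tau+\lambda^2L^2/d=\|x-z\|_2^2-2\Delta\le\mathrm{rad}(P)^2-\Delta.$$

The ball centered at $z+\lambda u$ shows that $\psi(X_{I,\sigma})\le\psi(P)-1$ whenever this set is nonempty. ∎

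### E.4 Putting the steps together

*Proof of Theorem 4.2.* By Lemma 3.2 it suffices to solve $\mathsf{Sum}$. Form the $n^2$ keys $((K_1)_{j,*}\circ(K_2)_{k,*})/B^2$ with weights $u_jw_k$, and the $n$ queries $B^2Q_{i,*}/d$. Their inner products are the scores $h_{ijk}$.

Divide the keys into $O(n^2/m)$ groups of size at most $m$. Let $\eta$ be the constant of Lemma E.4. Apply Lemma E.2 to each group, using Lemma E.4 if $d\le\eta\log n$ and Lemma E.5 otherwise. Adding the results gives $Z_i[u,w]$ to error $3\epsilon_0Z_i$, and we rescale $\epsilon_0$.

The total time is

$$\tilde O\big(n^2m^{C_0}+n^3m^{-1/(4J+4)}\big)=\tilde O\big(n^{5/2}+n^{3-\alpha/(4J+4)}\big).$$

We stop if this bound is exceeded. Over all calls to $\mathsf{Sum}$ there are $\tilde O(n^2)$ builds, each with fresh randomness. So the failure probability is below $1/n$.

If $d=o(\log n)$, only Lemma E.4 is used, and $J=O(\kappa)$ with an absolute constant. If $d=\Theta(\log n)$, we can use Lemma E.5 alone. ∎

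*Proof of Corollary 4.3.* Use the $n$ keys $K_{j,*}/B$, the queries $BQ_{i,*}/d$, and $L=B^2$. As weights, take the all-ones vector and each column of $V$, scaled into $[-1,1]$. There are now $O(n/m)$ groups, so the time is $\tilde O(n^{3/2}+n^{2-\alpha/(4J+4)})$. Divide the sums as in Lemma 3.2. ∎

## F Hardness

Section F.1 compresses $3\mathsf{OV}$ into $d/3$ integer coordinates. Section F.2 recovers the answer from gradients.

### F.1 Tools for dimension reduction

**Fact F.1.** There is an absolute constant $R$ with the following property. For every prime $p$ and every power of two $N\ge2$, some totally real field of degree $N$ has discriminant at most $R^N$ and at least $N/2$ prime ideals above $p$.

*Proof.* This is the classical class field tower construction; the three theorems we quote are in [Koc02]. Fix a real quadratic field with $20$ ramified primes. Let $\mathcal G$ be the Galois group of its maximal pro-$2$ extension that is unramified at all finite and infinite places. By genus theory, $\mathcal G$ has generator rank at least $18$. By Shafarevich's bound, its relation rank exceeds its generator rank by at most $2$.

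Quotient by the closed normal subgroup generated by a Frobenius element at one prime $\mathfrak p$ above $p$. The quotient has generator rank $k\ge17$ and relation rank at most $k+3<k^2/4$. By the Golod–Shafarevich theorem it is infinite, so it has an open subgroup of index $N/2$. The fixed field of this subgroup is totally real and has the same root discriminant as the base field. The prime $\mathfrak p$ splits completely in it. ∎

For a map $\varphi:\{0,1\}^b\to\mathbb Z$ and $x,y,z\in(\{0,1\}^b)^\ell$, put

$$\mathrm{val}(x,y,z)=\sum_{r=1}^\ell\varphi(x_r)\varphi(y_r)\varphi(z_r).$$

Call $\varphi$ a *$(b,\ell)$-code* if no orthogonal triple has the same value as a non-orthogonal triple.

**Lemma F.2.** Let $\ell\ge2$ be fixed and let $1\le b=O(\log n)$. There is a $(b,\ell)$-code with $|\varphi|\le\ell^{O(b)}$ that can be evaluated in time $n^{o(1)}$. The constant in $\ell^{O(b)}$ is absolute.

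*Proof. Existence.* Take a prime $p\in(\ell,2\ell]$. Take a field from Fact F.1 with $2b\le N<4b$, and prime ideals $\mathfrak p_1,\dots,\mathfrak p_b$ above $p$. The real embeddings $\sigma_1,\dots,\sigma_N$ make its ring of integers $\mathcal O$ a lattice in $\mathbb R^N$.

The dual lattice is the inverse different. Its nonzero elements have norm at least $R^{-N}$ in absolute value, and hence length at least $\sqrt N/R$ by the AM–GM inequality. By [Ban93], the covering radius of a lattice times the length of a shortest nonzero dual vector is at most $N$. So every class modulo $p\mathcal O$ has a representative of length at most $pR\sqrt N$.

For $x\in\{0,1\}^b$, use the Chinese remainder theorem to choose such a representative $\xi_x$ with $\xi_x\equiv x_t\pmod{\mathfrak p_t}$ for all $t$.

Let $\Theta$ be the difference between the sums $\sum_r\xi_{x_r}\xi_{y_r}\xi_{z_r}$ of a non-orthogonal and an orthogonal triple. Modulo some $\mathfrak p_t$, it is congruent to an integer in $[1,\ell]$. Since $\ell<p$, we have $\Theta\ne0$.

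Let $\mu_\sigma$ be $1$ plus the sum of $\sigma(\xi)^2$ over the $6\ell$ elements involved. Then $|\sigma(\Theta)|\le2\ell\mu_\sigma^{3/2}$, and the mean of $\mu_\sigma$ over the embeddings is at most $1+6\ell p^2R^2$. By AM–GM,

$$1\le\prod_\sigma|\sigma(\Theta)|\le|\sigma_1(\Theta)|\cdot\ell^{O(b)}.$$

Also $|\sigma_1(\xi_x)|\le\ell^{O(b)}$. Put $\varphi(x)=\lfloor U\sigma_1(\xi_x)\rfloor$. The two values then differ by at least $U^3\ell^{-O(b)}-U^2\ell^{O(b)}$, which is positive for a suitable $U=\ell^{O(b)}$.

*Construction.* We use the lifting step of [Che20]. Let $b'=\lceil\log_2(b+1)\rceil$, and let $\varphi'$ be a $(b',\ell)$-code bounded by $U'=\ell^{O(b')}$. Cut $x\in\{0,1\}^b$ into $\lceil b/b'\rceil\le2^{b'}$ chunks, padding with zeros. Give each chunk its own prime larger than $2\ell U'^3$. By Chebyshev's estimates, these primes can all be at most $\ell^{O(b')}$.

Let $\varphi(x)$ be the least nonnegative integer congruent, modulo each prime, to $\varphi'$ of the corresponding chunk. Then $\varphi\le\ell^{O(b)}$. The value of a triple under $\varphi$ determines its value under $\varphi'$ in every chunk, so $\varphi$ is a code.

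Two lifting steps reduce the block length to $b''=O(\log\log\log n)$. Exhaustive search finds a code of that length in time $\ell^{O(b''2^{b''})}2^{O(\ell b'')}=n^{o(1)}$. ∎

**Lemma F.3.** Let $d\to\infty$ with $d=O(\log n)$, and fix $C,\xi>0$. From a $3\mathsf{OV}$ instance of dimension $D\le C\log n$, we can construct at most $n^\xi$ triples of integer matrices $\mathsf A,\mathsf B,\mathsf C\in\mathbb Z^{n\times\lfloor d/3\rfloor}$, each in time $n^{1+o(1)}$, such that:

- all entries are bounded by some $H=n^{O(1/d)}$ with $H\ge1$;
- every $\Delta_{ijk}:=\sum_t\mathsf A_{it}\mathsf B_{jt}\mathsf C_{kt}$ is nonnegative;
- an orthogonal triple exists if and only if some $\Delta_{ijk}$ is zero in one of the constructions.

*Proof.* Put $r=\lfloor d/(3(\ell+1)^2)\rfloor$ and $b=\lceil D/(r\ell)\rceil$. Then $b=O((\log n)/d)=o(\log n)$. Pad the vectors with zeros and divide the coordinates into $r'=\lceil D/(b\ell)\rceil\le r$ groups of $b\ell$ bits.

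Take the code of Lemma F.2, and enumerate the set $\mathcal V$ of values of orthogonal triples. This takes time $2^{3b\ell}n^{o(1)}=n^{o(1)}$, and $|\mathcal V|\le\ell^{O(b)}$.

For each $(v_1,\dots,v_{r'})\in\mathcal V^{r'}$, let $\Delta_{ijk}=\sum_g(\mathrm{val}_g-v_g)^2$. Here $\mathrm{val}_g$ is the value of the triple $(i,j,k)$ in group $g$. Each square expands into $(\ell+1)^2$ products of a function of $i$, a function of $j$ and a function of $k$, all bounded by $\ell^{O(b)}=n^{O(1/d)}$. These functions form the columns, and unused columns are zero.

The last property holds because $\varphi$ is a code. The number of choices is $\ell^{O(D/\ell+b)}$, which is at most $n^\xi$ when the constant $\ell$ is large enough. ∎

### F.2 Proof of the main reduction

*Proof of Theorem 5.2.* We call the gradient algorithm on sequence length $2n$, and $d$ and $B$ denote the parameters for that length. In both cases $d\to\infty$; in Case 1 this follows from $B\le\mathrm{poly}(n)$.

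Apply Lemma F.3 with $\xi/2$. It suffices to count the zeros of one array $\Delta$ with $\tilde O(1)$ gradient calls. A randomized algorithm is amplified by taking medians. In Case 1 we have $B/(H\sqrt[3]{\log n})\to\infty$. In Case 2 we have $H=O(1)$ and $\Delta_{ijk}\le dH^3=O(\log n)$.

**Step 1: from zeros to exponential sums.** For a power of two $m$ and for $\tau\in(0,1]$, define

$$f(x)=e^{-Tx}\prod_{r=1}^m\frac{e^{-\tau x/m}-e^{-\tau r/m}}{1-e^{-\tau r/m}}=\sum_{r=0}^mc_r\,e^{-(T+\tau r/m)x}.$$

Since $1-e^{-y}\ge y/2$ on $[0,1]$, we have $\sum_r|c_r|\le(4m/\tau)^m/m!\le(4e/\tau)^m$. Also $f(0)=1$ and $f(1)=\dots=f(m)=0$.

- In Case 1, take $T=4$, $\tau=1$ and $m\in[4\log n,8\log n]$. For $x>m$ we get $|f(x)|\le(4e^{-3})^m\le n^{-4}$. Moreover $\sum_r|c_r|\le n^{20}$.
- In Case 2, take $T=0$ and $m\in[dH^3,2dH^3]$. Let $\tau$ be a small constant power of two, fixed below.

In both cases $\sum_{ijk}f(\Delta_{ijk})$ is within $1/n$ of the number of zeros, and $\sum_r|c_r|\le\mathrm{poly}(n)$. Put

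$$\bar Z_i=n^{-2}\sum_{j,k}e^{-t\Delta_{ijk}}\in(0,1].$$

It is enough to find $\sum_i\bar Z_i$ to inverse polynomial error for each $t=T+\tau r/m$. In Case 1, error $n^{-23}$ suffices.

**Step 2: the instance.** Let $\beta$ be the largest power of two that is at most $\min(B/H,\sqrt[3]{\log n})$. Then $\beta^3=\Theta(\log n)$. Let $\nu\ge0$ be a bounded integer.

Take each row of $\mathsf A$ and $\mathsf C$ twice. Take the $n$ rows of $\mathsf B$ as *real* keys, and add $n$ *dummy* keys. Fill the columns as follows, with zeros in any column not listed.

| | first $\lfloor d/3\rfloor$ columns | next $\lfloor d/3\rfloor$ columns | column $d$ |
|---|---|---|---|
| $A_1$ | $-td\,\mathsf A/\beta^2$ | $\beta/2+\nu/\beta^2$ | $1$ |
| $A_2$, real | $\beta\mathsf B$ | $0$ | $1$ |
| $A_2$, dummy | $0$ | $\beta$ | $0$ |
| $A_3$ | $\beta\mathsf C$ | $\beta$ | $1$ |

Set $X_1=X_2=X_3=\mathrm{diag}(1,\dots,1,0)$ and $Y_1=Y_2=\mathrm{diag}(0,\dots,0,1)$. Set $A_4=A_2$ and $A_5=A_3$. Let $E$ be $-1$ in column $d$ and zero elsewhere.

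All entries are bounded by $B$ provided that $(T+\tau)dH/\beta^2\le B$. In Case 1 the left side is $O(H\sqrt[3]{\log n})=o(B)$. In Case 2 the inequality holds once $\tau$ is small enough. All entries are dyadic with $O(\log n)$ bits.

A triple with a real key has score $-t\Delta_{ijk}$. A triple with a dummy key has score $M=M_0+\sigma\nu$, where

$$\sigma=\lfloor d/3\rfloor/d\in[1/4,1/3],\qquad M_0=\sigma\beta^3/2=\Theta(\log n).$$

So row $i$ puts attention mass $p_i=y_i/(1+y_i)$ on the real keys, where $y_i=e^{-M}\bar Z_i$. By Lemma 3.1,

$$\frac{\partial\,\mathsf{Loss}}{\partial X_{d,(d,d)}}=\frac2d\sum_{i=1}^n(p_i+1)(p_i-p_i^2)=\frac2d\sum_{i=1}^n\frac{y_i(1+2y_i)}{(1+y_i)^3}.$$

**Step 3: removing the normalization.** One gradient call with error $\epsilon$ therefore evaluates

$$\Psi(u)=\sum_i\bar Z_i\,\frac{1+2u\bar Z_i}{(1+u\bar Z_i)^3}$$

at $u=e^{-M}$, to error $de^M\epsilon$. We need $\Psi(0)=\sum_i\bar Z_i$.

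For a constant $k_0$, the function $\Psi$ differs on $[0,1]$ from its Taylor polynomial of degree $k_0-1$ by $O(nu^{k_0})$. Evaluate it for $\nu=0,\dots,k_0-1$, and extrapolate to $u=0$ by Lagrange interpolation. The weights depend only on the ratios of the nodes, so they are $O(1)$. The resulting error is

$$O\big(ne^{-k_0M_0}+de^{M_0}\epsilon\big).$$

Since $M_0=\Theta(\log n)$, a large constant $k_0$ and a small enough $\epsilon=n^{-a}$ give the accuracy required in Step 1. In Case 1 we have $\frac1{64}\log n\le M_0\le\log n$, so $a$ can be an absolute constant $a_0$.

The total time is $n^{\xi/2}\cdot n^{\theta+o(1)}=O(n^{\theta+\xi})$. ∎
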